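\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pt}{\widetilde{P}}

\title{On Supermodular Contracts Beyond Dense Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider additive approximation of the optimal contract for $n$ agents, each of whom either works or shirks, when the reward is monotone and supermodular with values in $[0,1]$. Deo-Campo Vuong, Dughmi, Patel and Prasad gave an additive PTAS for equal costs and the graph reward $|E(S)|/\binom n2$, and asked whether one exists for all supermodular rewards. Pashkovich and Skitsko extended their scheme to arbitrary costs. Both guarantees are informative only on dense graphs.

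For general rewards we answer the question negatively, with tight bounds. The best additive error achievable with polynomially many value queries is $1-\Theta(\log^2 n/n)$. For weighted hypergraphs whose edges have size at most a large constant $r$, the best error achievable in polynomial time is $1-\Theta(\log r/r)$, unless $\mathrm{P}=\mathrm{NP}$. One deterministic algorithm attains both bounds.

For graphs we extend the PTAS to sparse instances, with arbitrary costs and error relative to the total edge weight. We give deterministic schemes for weighted graphs of low threshold rank and for weighted graphs that exclude a fixed minor. In particular, the reward $|E(S)|/|E|$ admits an additive PTAS on graphs with $\Omega(n^2/\log n)$ edges. Under Gap-ETH, no asymptotically smaller bound on the number of edges suffices.
\end{abstract}

\section{Introduction}

A principal who hires a team usually sees whether the project succeeded, but not who worked on it. She must therefore motivate each member with a share of the proceeds. Choosing these shares is a combinatorial problem, whose algorithmic study goes back to Babaioff, Feldman and Nisan \cite{BFN} and D\"utting, Ezra, Feldman and Kesselheim \cite{DEFK}. In their model, a set $S$ of working agents succeeds with probability $f(S)$. An agent works only if his share is at least his cost divided by his marginal contribution to $S$. The principal seeks the team that leaves her the most after these payments.

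When the members complement each other, the reward $f$ is supermodular. Deo-Campo Vuong, Dughmi, Patel and Prasad \cite{DDPP} proved that this case has neither a multiplicative approximation nor an additive FPTAS, unless $\mathrm{P}=\mathrm{NP}$. They also gave a randomized additive PTAS when the costs are equal and $f(S)=|E(S)|/\binom n2$ for a graph on the agents. Pashkovich and Skitsko \cite{PS} removed the assumption on costs.

These results leave two questions. The first, posed in \cite{DDPP}, is whether an additive PTAS exists for every monotone supermodular reward. The second arises already for graphs. If each agent collaborates with only $o(n)$ others, then every team has reward $o(1)$ on the scale above, and the empty team meets the guarantee. For such graphs one wants an error that is small compared with the reward actually available.

We settle the first question by finding the best achievable error, up to a constant factor in its distance from the trivial error $1$. For the second, we give approximation schemes for two broad families of sparse graphs and, under Gap-ETH, identify the number of edges that guarantees a PTAS.

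\subsection*{Our Results and Techniques}

Write $V$ for the set of agents and $\OPT$ for the principal's optimal utility. The \emph{loss} of a team is the amount by which its utility falls short of the full reward $f(V)$. A reward has \emph{rank $r$} if it is the total weight of the hyperedges inside the team, in a hypergraph with nonnegative weights and edges of size at most $r$.

\subsubsection*{General Supermodular Rewards}

\noindent\textbf{Main Result 1 (Theorem \ref{thm:alg}):} For every monotone supermodular reward and arbitrary costs, a deterministic polynomial time algorithm with value queries approximates the minimum loss within a factor $O(n/\log^2 n)$. On rewards of rank $r\ge2$ the factor is also $O(r/\log r)$. Its additive error is accordingly $1-\Omega(\log^2 n/n)$ and $1-\Omega(\log r/r)$.
\medskip

The algorithm treats the team as a single agent whose $i$th action costs about $\sqrt{c_i}$, and tries every set that this agent demands under some contract. A given set in this chain can be expensive, because its members depend on agents just outside it. We use Hardy's inequality to limit how often this can happen across different scales of reward. The additive errors obtained are close to $1$, and our second result shows that this is unavoidable.

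\medskip
\noindent\textbf{Main Result 2 (Theorems \ref{thm:query} and \ref{thm:np}):} With polynomially many value queries, one cannot find a team of positive utility even when $\OPT\ge1-O(\log^2n/n)$. For rewards of large constant rank $r$, it is NP-hard to distinguish $\OPT=0$ from $\OPT\ge1-O(\log r/r)$. For hypergraphs of unbounded rank, every constant additive error below $1$ is NP-hard to achieve even with equal costs.
\medskip

Thus both factors in Main Result 1 are optimal up to constants, the second assuming $\mathrm{P}\ne\mathrm{NP}$. The lower bounds use a sequence of layers of geometrically decreasing value, in which each layer is affordable only with help from the next. A hard instance of negligible value at the end of the sequence then decides whether the principal earns almost everything or nothing.

\subsubsection*{Graph Rewards}

\noindent\textbf{Main Result 3 (Informal) (Theorems \ref{thm:ptas}, \ref{thm:minor} and \ref{thm:density}):} For weighted graphs of total weight at most $1$ and arbitrary costs, additive error $O(\epsilon)$ is achievable in deterministic time $2^{O(k/\epsilon^6)}\poly(n)$. Here $k$ counts the normalized eigenvalues of absolute value above $\epsilon^3$. There is also an additive PTAS for weighted graphs excluding a fixed minor. The reward $|E(S)|/|E|$ has an additive PTAS on graphs with $\Omega(n^2/\log n)$ edges, and this bound is optimal under Gap-ETH.
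\medskip

The instances of \cite{DDPP,PS} have $k=O(\epsilon^{-6})$, so both earlier approximation theorems are special cases. The main obstacle is that payments are inversely proportional to degrees, so a slight change in the graph can ruin a team. We replace each payment by a Lipschitz function of the degree, and show that a coring procedure turns any good team for the smoothed problem into a good team for the original one. It then suffices to estimate the degree vector in $\ell_1$ norm, which is possible without density.

\subsection*{Related Work}

\paragraph{Contract Theory}
The closest works are \cite{DDPP,PS}. Prices proportional to $\sqrt{c_i}$ were introduced in \cite{DEFK} for submodular and XOS rewards. Our general algorithm combines them with the single-agent enumeration of \cite{DDPP}, which was also obtained by D\"utting, Feldman and Gal-Tzur \cite{DFG} and is a form of the Eisner--Severance method \cite{ES}. The idea of following a relaxed objective through a coring procedure is from \cite{DDPP}. Degree thresholds that grow like $\sqrt{c_i}$ appear in the pseudo-cores of \cite{PS}. Those papers apply coring to the unknown optimum, whereas we apply it to the computed team.

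Ezra, Feldman, Molina and Schlesinger \cite{EFMS} rule out multiplicative approximation for supermodular rewards in a different model, with two agents who each have many actions. Feldman, Schlesinger and Shani \cite{FSS} study binary actions with gross substitutes and ultra rewards. Their hardness proof for OXS rewards encodes a cut in the marginals of auxiliary agents, as does our appendix.

\paragraph{Approximation Schemes on Graphs}
Enumeration in a top eigenspace is a known technique \cite{Kolla,ABS}. Our combination of it with linear programming and special treatment of heavy vertices follows the work of Oveis Gharan and Trevisan on cut problems \cite{OT}. For excluded minors we use Baker's approach \cite{Baker}, in the form given by \cite{DeVos,DHK}. Fotakis, Lampis and Paschos \cite{FLP} trade density against running time for constraint satisfaction. We adopt their use of blow-ups for the lower bound.

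\paragraph{Other Related Work}
Hiding a random set in the rank function of a matroid is a standard way to prove query lower bounds; see Svitkina and Fleischer \cite{SF}. We use it for the gadget in Theorem \ref{thm:query}.

\section{Preliminaries}

\paragraph{The Multi-Agent Model}
There is a set $V$ of $n$ agents with costs $c_i>0$, and a monotone reward $f:2^V\to[0,1]$ with $f(\emptyset)=0$. The marginal of $i$ in $S$ is $m_i(S)=f(S)-f(S\setminus\{i\})$, which is zero for $i\notin S$. All rewards are supermodular, that is, $m_i(S)\le m_i(T)$ whenever $S\subseteq T$. The cheapest contract that makes $S$ an equilibrium gives each $i\in S$ the share $c_i/m_i(S)$ \cite{BFN,DEFK}. The total payment and the principal's utility are
\[
P(S)=\sum_{i\in S}\frac{c_i}{m_i(S)},\qquad \mu_p(S)=(1-P(S))f(S).
\]
If a member of $S$ has zero marginal, we put $P(S)=\infty$ and $\mu_p(S)=-\infty$. Dividing $f$ and all costs by the same number leaves $P$ unchanged. We will use the inequality
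\begin{equation}\label{eq:basic}
\mu_p(S)\ge f(S)-P(S).
\end{equation}
Let $S^*$ be an optimal team and $\OPT=\mu_p(S^*)$. We take $S^*=\emptyset$ if $\OPT=0$, so that $P(S^*)\le1$ in all cases.

\paragraph{Reward Functions}
A general reward is accessed by value queries. A \emph{hypergraph reward} is given explicitly as $f(S)=\sum_{e\subseteq S}a_e$, where the hyperedges $e$ are nonempty, $a_e\ge0$ and $\sum_e a_e\le1$. It has rank $r$ if $|e|\le r$ for all $e$. It is a \emph{graph reward} if $|e|=2$ for all $e$.

\paragraph{Approximation and Notation}
The \emph{additive error} of $S$ is $\OPT-\mu_p(S)$, and its \emph{loss} is $f(V)-\mu_p(S)$. An additive PTAS achieves error $\epsilon$ in polynomial time for each fixed $\epsilon>0$. Inputs are rational, and $\poly(n)$ includes a polynomial dependence on their bit length. We write $[\,\cdot\,]$ for the indicator of a statement, $\one_S$ for the indicator vector of $S$, and $w(S)=\sum_{i\in S}w_i$. The base of $\log$ is $2$.

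\section{Efficient Contracts for General Supermodular Rewards}

\subsection{Problem Structure}

Dismissing agents lowers the marginals of those who remain. We measure this effect by a single parameter.

\begin{definition}[Spillover]
A reward has \emph{spillover at most $r$} if, for every $T\subseteq V$,
\[
\sum_{i\in V}\bigl(m_i(V)-m_i(T)\bigr)\le r\,\bigl(f(V)-f(T)\bigr).
\]
\end{definition}

\begin{observation}\label{obs:spill}
For all $i$ and $T$ we have $0\le m_i(V)-m_i(T)\le f(V)-f(T)$. Hence every reward has spillover at most $n$. A reward of rank $r$ has spillover at most $r$.
\end{observation}
\begin{proof}
The first inequality is supermodularity, and the second is equivalent to $f(T\setminus\{i\})\le f(V\setminus\{i\})$. For a hypergraph, the sum in the definition equals $\sum_{e\not\subseteq T}|e|\,a_e$.
\end{proof}

We need the following result on the single-agent problem.

\begin{fact}[{\cite[Section 3]{DDPP}}]\label{fact:demand}
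Given a monotone supermodular $f$ and positive weights $w_i$, one can compute in deterministic polynomial time, using value queries, a list of at most $n+1$ sets that contains a maximizer of $yf(T)-w(T)$ for every $y\in[0,1]$.
\end{fact}

If all $m_i(V)$ are positive, then $V$ is a maximizer for every $y\ge w(V)/\min_i m_i(V)$. By rescaling $w$ and adding $V$ to the list, we can therefore cover all $y\ge0$.

\subsection{The Algorithm and Its Analysis}

\begin{algorithm}[ht]
\caption{Contracts from single-agent demand}\label{alg:demand}
\begin{algorithmic}[1]
\State Discard the agents with $m_i(V)=0$. If none remain, return $\emptyset$.
\State Divide $f$ and the costs by $f(V)$.
\State Choose rational $w_i>0$ with $c_i\le w_i^2\le4c_i$.
\State Compute a list containing $\emptyset$ and a maximizer of $yf(T)-w(T)$ for every $y\ge0$.
\State \Return the listed set with the largest $\mu_p$.
\end{algorithmic}
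\end{algorithm}

\begin{theorem}[General Algorithm]\label{thm:alg}
Let $n,r\ge2$, and let $f$ be a monotone supermodular reward with spillover at most $r$. Algorithm \ref{alg:demand} runs in polynomial time and returns a team whose loss is at most $\rho$ times the minimum loss, where
\[
\rho=O\left(\min\left\{\frac{r}{\log r},\ \frac{n}{\log^2n}\right\}\right).
\]
Its additive error is at most $1-1/\rho$.
\end{theorem}

The discarded agents have zero marginal in every set, so the first step changes neither $f(V)$ nor $\OPT$. For the rest of the section we assume $f(V)=1$ and $M_i:=m_i(V)>0$ for all $i$. We also assume $\OPT>0$, since otherwise $\emptyset$ is optimal. Put
\[
\ell=1-\OPT,\qquad \delta=1-f(S^*),\qquad p=\sum_{i\in S^*}\frac{w_i^2}{M_i}.
\]
Then $\delta\le\ell$ and $0<p\le4P(S^*)\le4\ell$.

The next function bounds the weight of the optimal agents who can be seriously affected when reward $s>0$ is given up:
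\[
W(s)=\max\Bigl\{\sum_{i\in S^*}w_ix_i\ :\ 0\le x_i\le1,\ \ M_ix_i\le s\ \ (i\in S^*),\ \ \sum_{i\in S^*}M_ix_i\le rs\Bigr\}.
\]
It is positive and nondecreasing. Scaling $x$ shows that $W(as)\le aW(s)$ for $a\ge1$.

\begin{lemma}\label{lem:scale}
Let $s>0$ and $s\ge2\delta$. If $T$ maximizes $yf(T)-w(T)$ at $y=2W(s)/s$, then
\[
1-f(T)\le s\qquad\text{and}\qquad P(T)\le2p+6\,W(s)^2/s.
\]
\end{lemma}
\begin{proof}
Let $u=1-f(T)$ and $D_i=M_i-m_i(T)$. We have $0\le D_i\le u$ by Observation \ref{obs:spill}, and $\sum_iD_i\le ru$.

Suppose that $u>s$. Since $D_i=M_i$ outside $T$, the indicator of $S^*\setminus T$ is feasible for $W(u)$. Comparing $T$ with $T\cup S^*$ gives
\[
u\le\delta+\frac{w(S^*\setminus T)}{y}\le\delta+\frac{W(u)}y\le\delta+\frac us\cdot\frac{W(s)}y=\delta+\frac u2 .
\]
Hence $u\le2\delta\le s$, a contradiction. This proves the first claim.

For $i\in T$, comparing $T$ with $T\setminus\{i\}$ gives $y\,m_i(T)\ge w_i$. Agent $i$ is therefore paid at most $w_i^2/m_i(T)\le yw_i$. We split $T$ into three groups.
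\begin{enumerate}
\item The agents of $T\cap S^*$ with $m_i(T)\ge M_i/2$ receive at most $2p$ in total.
\item The other agents of $T\cap S^*$ have $M_i\le2D_i$, so their indicator is feasible for $W(2s)$. They receive at most $yW(2s)\le4W(s)^2/s$.
\item For $T\setminus S^*$, compare $T$ with $T\cap S^*$ and use supermodularity:
\[
w(T\setminus S^*)\le y\bigl(f(T)-f(T\cap S^*)\bigr)\le y\bigl(f(T\cup S^*)-f(S^*)\bigr)\le y\delta .
\]
These agents receive at most $y^2\delta\le2W(s)^2/s$.\qedhere
\end{enumerate}
\end{proof}

To choose $s$, we bound $W(s)^2/s$ on average over a logarithmic scale.

\begin{lemma}\label{lem:hardy}
We have
\[
\int_0^\infty\frac{W(s)^2}{s}\,\frac{ds}s\le4rp\qquad\text{and}\qquad\int_0^\infty\frac{W(s)}{\sqrt s}\,\frac{ds}s\le4\sqrt{np}.
\]
\end{lemma}
\begin{proof}
Starting at $0$, place consecutive intervals of lengths $M_i$ for $i\in S^*$, in nonincreasing order of $w_i/M_i$. Let $g$ equal $w_i/M_i$ on the interval of $i$, and zero beyond the last interval. Then $\int_0^\infty g^2=p$. Without the constraints $M_ix_i\le s$, the definition of $W(s)$ is a fractional knapsack problem, so $W(s)\le\int_0^{rs}g$. Hardy's inequality \cite{HLP} states that
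\[
\int_0^\infty\Bigl(\frac1t\int_0^tg\Bigr)^2dt\le4\int_0^\infty g^2
\]
for nonnegative $g$. The substitution $t=rs$ gives the first bound.

For the second, use $W(s)\le\sum_{i\in S^*}w_i\min\{1,s/M_i\}$ and $\int_0^\infty\min\{1,s/M\}\,s^{-3/2}\,ds=4/\sqrt M$. The integral is at most $4\sum_{i\in S^*}w_i/\sqrt{M_i}$, which is at most $4\sqrt{np}$ by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The running time follows from Fact \ref{fact:demand}. The interval $[2\ell,2\ell\sqrt r]$ has measure $\frac12\ln r$ under $ds/s$. By Lemma \ref{lem:hardy} it contains an $s$ with $W(s)^2/s\le8rp/\ln r$. Lemma \ref{lem:scale} and \eqref{eq:basic} then give a listed set with loss at most
\[
s+2p+6W(s)^2/s\le\bigl(2\sqrt r+8+192\,r/\ln r\bigr)\,\ell .
\]
Likewise, $[2\ell,2\ell\sqrt n]$ contains an $s$ with $W(s)/\sqrt s\le8\sqrt{np}/\ln n$. This gives a listed set with loss at most $(2\sqrt n+8+1536\,n/\ln^2n)\,\ell$. Let $\rho$ be the smaller of the two coefficients of $\ell$. As $\emptyset$ is also listed, the additive error is at most $\min\{(\rho-1)\ell,\,1-\ell\}\le1-1/\rho$.
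\end{proof}

\section{Hardness of Additive Approximation}

\subsection{Amplifying a Gap in Payments}

Both lower bounds start from a gadget in which it is hard to find a cheap set of noticeable value. That value may be a tiny part of the gadget's total, so the gadget alone does not give a large additive gap.

\begin{definition}[Gadget]
A \emph{gadget} consists of a set $U$ of agents, costs $\gamma_i>0$, two monotone supermodular functions $h,h':2^U\to\mathbb R_{\ge0}$ that vanish at $\emptyset$, and a bound $B\ge\max\{1,h(U)+h'(U)\}$. Let $P_U(X)$ be the payment to $X\subseteq U$ under the costs $\gamma_i$ and the marginals of $h+h'$. The gadget is \emph{$q$-blocked} if $P_U(X)\ge1$ whenever $h(X)>1/q^2$.
\end{definition}

Given a gadget and an integer $q\ge2$, set
\[
L=\lceil\log(q^2B)\rceil\ge2,\qquad a_j=2^{-j}\Big/\binom q2,\qquad b=2^{-L-1}.
\]
Add disjoint layers $A_1,\dots,A_L$ of $q$ new agents each, and let $A_0=\emptyset$. Each agent of $A_j$ has cost $a_j$, and $i\in U$ has cost $b\gamma_i$. The reward is
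\begin{equation}\label{eq:chain}
F(S)=\sum_{j=1}^La_j\,[A_{j-1}\subseteq S]\binom{|S\cap A_j|}2+b\,[A_L\subseteq S]\,h(S\cap U)+b\,[A_1\subseteq S]\,h'(S\cap U).
\end{equation}
Every term has nonnegative, nondecreasing marginals, so $F$ is monotone and supermodular. Also $F\le1+bB\le1+q^{-2}$. The \emph{amplified instance} is obtained by dividing $F$ and all costs by $1+q^{-2}$.

\begin{lemma}\label{lem:amp}
The amplified instance has the following properties.
\begin{enumerate}
\item If $X\subseteq U$ and $h(X)\ge1$, then $\OPT\ge1-9L/q-P_U(X)$.
\item If the gadget is $q$-blocked, then $\OPT=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We compute payments before the final division, which does not affect them.

For the first claim, let $S=X\cup A_1\cup\dots\cup A_L$. Removing an agent of $A_j$ destroys the $(j+1)$st summand of \eqref{eq:chain} if $j<L$, and the $h$ term if $j=L$. His marginal is thus at least $2^{-j-1}$. Each layer is paid at most $qa_j2^{j+1}=4/(q-1)\le8/q$, and $X$ is paid $P_U(X)$. The normalized reward is at least $(1-2^{-L})/(1+q^{-2})\ge1-2/q^2\ge1-L/q$. Now apply \eqref{eq:basic}.

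For the second claim, we show that $P(S)\ge1$ for every nonempty $S$. Let $X=S\cap U$. The agents of $X$ receive at least $P_U(X)$, so we may assume $h(X)\le1/q^2$. If $S$ meets no layer, all its marginals vanish. Otherwise let $A_j$ be the last layer that it meets, and put $s=|S\cap A_j|$.

Consider an agent of $S\cap A_j$. The $j$th summand contributes at most $(s-1)a_j$ to his marginal, and the other summands contribute nothing. The $h$ term contributes only if $j=L$, and then at most $b/q^2\le a_L$. The $h'$ term contributes only if $j=1$, and then at most $bB\le1/(2q^2)\le a_1$. Since $L\ge2$, his marginal is at most $sa_j$. Each of these $s$ agents is therefore paid at least $1/s$.
\end{proof}

\subsection{Hardness in the Value Oracle Model}

\begin{theorem}[Query Lower Bound]\label{thm:query}
For all sufficiently large $n$ and all integers $1\le k\le n/4$, there is a distribution over $n$-agent monotone supermodular instances, each with
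\[
\OPT\ge1-O\left(\frac{k+\log^2n}{n}\right),
\]
on which any randomized algorithm making at most $Q$ value queries returns a team of positive utility with probability at most $(Q+n+1)2^{-k}$.
\end{theorem}
\begin{proof}
Let $t=\lfloor n/4\rfloor$. Take $|U|=2t$, $\gamma_i=1/t$, $h'=0$ and $B=t$. For $K\subseteq U$ of size $k$, define
\[
h_0(X)=\max\{|X|-t,\,0\},\qquad h_K(X)=\max\{|X|-t,\,[K\subseteq X]\}.
\]
Both are monotone, and $h_0$ is supermodular because it is convex in $|X|$. We can write $h_K(X)=|X|-\min\{t,\,|X|-[K\subseteq X]\}$. The minimum is a truncation of a monotone submodular function and hence submodular. So $h_K$ is supermodular too.

Amplify with $q=\lfloor n/(8\log n)\rfloor$. Then $L\le3\log n$, so at most $qL+2t\le n$ agents are used. Pad with agents who do not affect the reward. Call the resulting rewards $f_0$ and $f_K$. The costs are the same in all these instances.

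If $h_0(X)>0$, then $|X|>t$ and every member of $X$ has marginal $1$, so $P_U(X)>1$. Hence $f_0$ has $\OPT=0$ by Lemma \ref{lem:amp}. Under $h_K$, the set $K$ has value $1$ and payment $k/t$. Hence $f_K$ has $\OPT\ge1-9L/q-k/t$, as required.

Draw $K$ uniformly at random. We have $h_K(X)\ne h_0(X)$ only if $K\subseteq X$ and $|X|\le t$. For a fixed $X$ this has probability at most $\binom tk/\binom{2t}k\le2^{-k}$. Fix the algorithm's coins and run it on $f_0$, obtaining a team $S$. Consider its queries, the set $S$, and the sets $S\setminus\{i\}$. Except with probability $(Q+n+1)2^{-k}$, the rewards $f_K$ and $f_0$ agree on all of them. In that case the algorithm also returns $S$ on $f_K$, and $S$ has the same nonpositive utility there.
\end{proof}

With $k=\lceil\log^2n\rceil$, polynomially many queries succeed with probability $n^{-\omega(1)}$. So the additive error $1-\Omega(\log^2n/n)$ in Theorem \ref{thm:alg} is optimal up to the hidden constant. The same is true of the factor $O(n/\log^2n)$, since a team of nonpositive utility has loss at least $f(V)\ge\OPT$. Taking $k$ proportional to $\epsilon n$ shows that, for fixed $\epsilon>0$, error $1-\epsilon$ requires $2^{\Omega(\epsilon n)}$ queries.

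\subsection{Hardness for Explicit Hypergraphs}

We reduce from Label Cover. An instance is a bipartite graph $(V_1,V_2,E)$ with alphabets $\Sigma_1,\Sigma_2$ and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

\begin{fact}[\cite{ALMSS,Raz,Feige}]\label{fact:lc}
For every $\sigma\in(0,1/2)$, it is NP-hard to distinguish satisfiable Label Cover instances from those in which no labeling satisfies more than a $\sigma$ fraction of the edges. This holds for biregular graphs and alphabets of size at most $\sigma^{-C}$, where $C$ is an absolute constant.
\end{fact}

\begin{theorem}[NP-Hardness]\label{thm:np}
For every sufficiently large constant $r$, it is NP-hard to distinguish $\OPT=0$ from $\OPT\ge1-O(\log r/r)$ for rewards of rank $r$. For every constant $\epsilon\in(0,1)$, it is NP-hard to distinguish $\OPT=0$ from $\OPT\ge1-\epsilon$ for hypergraph rewards of unbounded rank with equal costs.
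\end{theorem}
\begin{proof}
Set $q=\lfloor r/2\rfloor\ge4$, $\kappa=\lceil2\log q\rceil$, $\Lambda=4q\kappa$ and $\sigma=1/(2048q^2)$. Take an instance from Fact \ref{fact:lc} with $m$ edges. The gadget has an \emph{edge agent} for each $e\in E$, of cost $\Lambda/(qm^2)$. For $j=1,2$ it has a \emph{label agent} for each element of $V_j\times\Sigma_j$, of cost $\Lambda/(q|V_j|^2)$. A \emph{triple} is a set $\{e,(u,a),(v,\pi_e(a))\}$ with $e=(u,v)$ and $a\in\Sigma_1$. Define
\[
h(X)=\left(\frac{|X\cap E|}m\right)^{\kappa},\qquad h'(X)=\frac\Lambda m\cdot\#\{\text{triples contained in }X\}.
\]
Expanding the power writes $h$ as a nonnegative combination of at most $m^\kappa$ hyperedges of size at most $\kappa$. The amplified reward therefore has polynomial size and rank at most $q+\max\{\kappa,3\}\le r$. We may take $B=1+\Lambda|\Sigma_1|=q^{O(1)}$, so $L=O(\log q)$.

Suppose the instance is satisfiable. Let $X$ consist of all edge agents and the label agents of a satisfying labeling. Then $h(X)=1$. Each edge agent has marginal at least $\Lambda/m$, and each chosen label agent on side $j$ has marginal $\Lambda/|V_j|$. Each of the three groups is paid at most $1/q$. Lemma \ref{lem:amp} gives $\OPT\ge1-(9L+3)/q=1-O(\log r/r)$.

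Now suppose that no labeling satisfies more than $\sigma m$ edges. We claim that the gadget is $q$-blocked. If not, some $X$ has $h(X)>1/q^2\ge2^{-\kappa}$ and $P_U(X)<1$. In particular $|X\cap E|>m/2$. Call an edge \emph{covered} if it lies in a triple contained in $X$. An uncovered edge agent in $X$ has marginal at most $\kappa/m$, and is paid at least $\Lambda/(q\kappa m)=4/m$. There are fewer than $m/4$ such agents, so more than $m/4$ edges are covered.

Let $X$ contain $\lambda_j|V_j|$ label agents on side $j$, and note that $\lambda_1>0$. Each triple has exactly one label agent on side $j$, so the marginals of these agents sum to $h'(X)$. A label agent on side $1$ lies in exactly $m/|V_1|$ triples, so $h'(X)\le\Lambda\lambda_1$. By Cauchy--Schwarz, side $j$ is paid at least
\[
\frac{\Lambda}{q|V_j|^2}\cdot\frac{(\lambda_j|V_j|)^2}{h'(X)}\ge\frac{\lambda_j^2}{q\lambda_1}.
\]
As $P_U(X)<1$, the case $j=1$ gives $\lambda_1<q$, and then the case $j=2$ gives $\lambda_2<q$.

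By Markov's inequality and biregularity, at most $m/8$ edges have an endpoint with more than $16q$ labels in $X$. More than $m/8$ covered edges remain. Give each vertex an independent uniform label among its labels in $X$, or any label if it has none. The expected number of satisfied edges exceeds $(m/8)/(16q)^2=\sigma m$, a contradiction. The gadget is thus $q$-blocked, and $\OPT=0$.

To obtain equal costs, let $c$ be the least cost in the amplified instance. For constant $r$, all ratios $c_i/c$ are polynomially bounded. Replace agent $i$ by $\lceil c_i/c\rceil$ copies of cost $c$, and put all the copies in every hyperedge that contained $i$. A team with some but not all copies of an agent has infinite payment. Every other team corresponds to an original team with the same reward, and its payment is between one and two times the original payment. So $\OPT=0$ is preserved, while a utility of at least $1-\epsilon/2$ remains at least $1-\epsilon$. Choose $r$ large enough in terms of $\epsilon$.
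\end{proof}

\section{Additive PTAS for Sparse Graphs}\label{sec:ptas}

We now consider a graph reward with symmetric weight matrix $A=(a_{ij})$. Thus $f(S)=\frac12\one_S^\top A\one_S$, and $m_i(S)=(A\one_S)_i$ is the weighted degree of $i\in S$. Fix $\epsilon\in(0,1]$ and put $\eta=\epsilon^3$.\footnote{As is customary for spectral algorithms, we treat square roots and eigendecompositions as exact. Computing them to polynomially many bits, with the eigenvalue cutoff placed between $\eta$ and $2\eta$, changes only the constants that multiply $\epsilon$.}

\subsection{Building Blocks: Smoothed Payments and Cores}

For $d\ge0$ and $S\subseteq V$, define
\[
\varphi_i(d)=\max_{0\le z\le1/\epsilon}\bigl(2\sqrt{c_i}\,z-z^2d\bigr),\qquad\Pt(S)=\sum_{i\in S}\varphi_i(m_i(S)).
\]

\begin{observation}\label{obs:phi}
The function $\varphi_i$ is nonnegative, nonincreasing and $\epsilon^{-2}$-Lipschitz. It satisfies $2\sqrt{c_i}-d\le\varphi_i(d)\le c_i/d$. If $d\ge\epsilon\sqrt{c_i}$ then $\varphi_i(d)=c_i/d$, and otherwise $\varphi_i(d)\ge d/\epsilon^2$.
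\end{observation}
\begin{proof}
It is a maximum of affine functions with slopes in $[-\epsilon^{-2},0]$. The choices $z=0$, $z=1$ and $z=1/\epsilon$ give the three lower bounds. For $d>0$, the unconstrained maximum is $c_i/d$, attained at $z=\sqrt{c_i}/d$.
\end{proof}

The \emph{core} of $S$ is obtained by repeatedly deleting an agent $i$ whose current degree is below $\epsilon\sqrt{c_i}$, until no such agent is left.

\begin{lemma}\label{lem:core}
Suppose that $\Pt(S)\le P(S^*)+\alpha$ and $f(S)\ge f(S^*)-\beta$, where $\alpha,\beta\ge0$. Then either $\emptyset$ or the core of $S$ has additive error at most $\alpha+\beta+2\epsilon$.
\end{lemma}
\begin{proof}
Since $0\le P(S^*)\le1$ and $0\le f(S)\le1$, we have $(1-\Pt(S))f(S)\ge\OPT-\alpha-\beta$. If $\Pt(S)>1$, the left side is nonpositive and $\emptyset$ suffices. So assume $\Pt(S)\le1$, and let $C$ be the core.

Deleting an agent $i$ of current degree $d<\epsilon\sqrt{c_i}$ removes a term of size at least $d/\epsilon^2$ from $\Pt$. The remaining degrees fall by $d$ in total, so the remaining terms rise by at most $d/\epsilon^2$. Thus $\Pt$ never increases. On $C$ the smoothed and true payments agree, and so $P(C)\le\Pt(S)$.

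The same deletion lowers the reward by $d<\epsilon\sqrt{c_i}$. Summing the inequality $2\sqrt{c_i}\le\varphi_i(m_i(S))+m_i(S)$ over $S$ gives $2\sum_{i\in S}\sqrt{c_i}\le\Pt(S)+2f(S)\le3$. Hence $f(C)\ge f(S)-2\epsilon$, and
\[
\mu_p(C)\ge(1-\Pt(S))f(C)\ge(1-\Pt(S))f(S)-2\epsilon.\qedhere
\]
\end{proof}

\subsection{The Main Algorithm: Graphs of Low Threshold Rank}

Let $\nu_i=m_i(V)+1/n$, so that $\sum_i\nu_i\le3$. Put $D=\operatorname{diag}(\nu)$ and $\hat A=D^{-1/2}AD^{-1/2}$. The \emph{threshold rank} $\rank_\eta(A)$ is the number of eigenvalues of $\hat A$ with absolute value greater than $\eta$.

The matrix $\hat A$ is the usual normalized adjacency matrix multiplied on both sides by a diagonal contraction. Hence $\|\hat A\|\le1$, and $\rank_\eta(A)$ is at most the corresponding count for the usual matrix. For example, it is at most $1$ on an expander whose nontrivial normalized eigenvalues lie in $[-\eta,\eta]$.

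\begin{theorem}\label{thm:ptas}
For every graph reward and arbitrary costs, Algorithm \ref{alg:ptas} returns a team with additive error at most $23\epsilon$. It is deterministic and runs in time $2^{O(k/\epsilon^6)}\poly(n)$, where $k=\max\{1,\rank_{\epsilon^3}(A)\}$.
\end{theorem}

Let $v_1,\dots,v_k$ be orthonormal eigenvectors of $\hat A$ for the $k$ eigenvalues of largest absolute value. Define the linear map $\Pi z=(\langle v_j,D^{1/2}z\rangle)_{j\le k}$. For $z\in[-1,1]^n$ we have $\|\Pi z\|_2\le\|D^{1/2}z\|_2\le\sqrt3$.

\begin{lemma}\label{lem:spectral}
If $z\in[-1,1]^n$ and $\|\Pi z\|_2\le2\eta$, then $\|Az\|_1\le7\eta$.
\end{lemma}
\begin{proof}
Apply Cauchy--Schwarz, and then split $D^{1/2}z$ along the span of $v_1,\dots,v_k$ and its complement:
\[
\|Az\|_1=\|D^{1/2}\hat AD^{1/2}z\|_1\le\sqrt3\,\|\hat AD^{1/2}z\|_2\le\sqrt3\,\bigl(\|\Pi z\|_2+\sqrt3\,\eta\bigr)\le7\eta.\qedhere
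\]
\end{proof}

Call $i$ \emph{heavy} if $\nu_i>\eta^2/k$. Tile $\mathbb R^k$ by closed cubes of side $\eta/\sqrt k$, which have diameter $\eta$.

\begin{algorithm}[ht]
\caption{Additive approximation for graphs of low threshold rank}\label{alg:ptas}
\begin{algorithmic}[1]
\For{each cube $\mathcal Q$ meeting the ball of radius $\sqrt3$ about $0$}
\For{each assignment $\xi$ of values $0,1$ to the heavy agents}
\State Let $\mathcal P=\{x\in[0,1]^n:\ \Pi x\in\mathcal Q,\ x_i=\xi_i\text{ for heavy }i\}$.
\If{$\mathcal P\ne\emptyset$}
\State Choose any $x^\circ\in\mathcal P$ and set $d=Ax^\circ$.
\State Find a vertex $x$ of $\mathcal P$ minimizing $\sum_i\varphi_i(d_i)x_i$.
\State Record the core of $S=\{i:x_i=1\}$.
\EndIf
\EndFor
\EndFor
\State \Return the best of $\emptyset$ and the recorded sets.
\end{algorithmic}
\end{algorithm}

\subsection*{Putting It All Together}

\begin{proof}[Proof of Theorem \ref{thm:ptas}]
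There are at most $3k/\eta^2$ heavy agents. The cubes considered lie in a ball of radius $3$, whose volume is $(O(1)/\sqrt k)^k$. So there are $(O(1/\eta))^k$ of them, and they can be listed by a search through adjacent cubes. Each iteration takes polynomial time, which gives the stated bound.

Consider an iteration with $\one_{S^*}\in\mathcal P$. The vertex $x$ has at most $k$ fractional coordinates. Otherwise some nonzero vector supported on them would lie in the kernel of $\Pi$, and $x$ could move along it in both directions within $\mathcal P$. No fractional coordinate is heavy, so
\[
\|\Pi(\one_S-x)\|_2\le\|D^{1/2}(\one_S-x)\|_2\le\eta .
\]
The points $\Pi x$, $\Pi x^\circ$ and $\Pi\one_{S^*}$ all lie in $\mathcal Q$. By Lemma \ref{lem:spectral}, any two of $A\one_S$, $d$ and $A\one_{S^*}$ are therefore within $7\eta$ in $\ell_1$ norm. Using Observation \ref{obs:phi}, the inequality $\one_S\le x$ and the optimality of $x$, we get
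\[
\Pt(S)\le\sum_i\varphi_i(d_i)x_i+7\epsilon\le\sum_{i\in S^*}\varphi_i(d_i)+7\epsilon\le\Pt(S^*)+14\epsilon\le P(S^*)+14\epsilon .
\]
Moreover,
\[
|f(S)-f(S^*)|=\tfrac12\bigl|(\one_S+\one_{S^*})^\top A(\one_S-\one_{S^*})\bigr|\le7\eta\le7\epsilon .
\]
Lemma \ref{lem:core} completes the proof.
\end{proof}

\begin{corollary}\label{cor:density}
If all edge weights are at most $a$, then additive error $\epsilon$ is achievable for arbitrary costs in time $2^{O((1+n^2a)/\epsilon^{12})}\poly(n)$. In particular, the reward $|E(S)|/|E|$ has an additive PTAS on graphs with $\Omega(n^2/\log n)$ edges.
\end{corollary}
\begin{proof}
Since $\nu_j\ge1/n$ and $\nu_i\ge\sum_ja_{ij}$,
\[
\eta^2\rank_\eta(A)\le\sum_{i,j}\frac{a_{ij}^2}{\nu_i\nu_j}\le na\sum_i\frac{\sum_ja_{ij}}{\nu_i}\le n^2a .
\]
Apply Theorem \ref{thm:ptas} with $\epsilon/23$. For the last claim, $n^2a=n^2/|E|=O(\log n)$.
\end{proof}

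The setting of \cite{DDPP,PS} is the case $a=1/\binom n2$, where $n^2a\le4$.

\subsection{Graphs Excluding a Minor}

Planar graphs can have threshold rank linear in $n$. For them we combine Lemma \ref{lem:core} with a different decomposition.

\begin{fact}[\cite{DeVos,DHK}]\label{fact:minor}
For every fixed graph $H$ and integer $k\ge1$, the edges of an $H$-minor-free graph can be partitioned in polynomial time into $k+1$ classes, such that deleting any one class leaves treewidth bounded by a function of $H$ and $k$.
\end{fact}

\begin{theorem}\label{thm:minor}
For every fixed $H$, there is a deterministic additive PTAS for graph rewards on weighted $H$-minor-free graphs with arbitrary costs.
\end{theorem}
\begin{proof}
Apply Fact \ref{fact:minor} with $k=\lceil1/\eta\rceil$ and delete the lightest class. Round the remaining weights down to multiples of $\eta/n^2$. The total weight lost is at most $2\eta$, so the degrees within any team fall by at most $4\eta$ in total. Write $f'$ and $\Pt'$ for the reward and smoothed payment in the new graph. For every $S$,
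\begin{equation}\label{eq:perturb}
f(S)-2\eta\le f'(S)\le f(S),\qquad\Pt(S)\le\Pt'(S)\le\Pt(S)+4\epsilon .
\end{equation}

For each attainable value of $f'$, we compute a team minimizing $\Pt'$ by dynamic programming. Use a nice tree decomposition of constant width \cite{Bod}, with an empty root bag and with each edge introduced exactly once. A state at a node records which bag vertices belong to $S$, their degrees along the edges of $S$ introduced in its subtree, and the total weight of those edges. The value of the state is the least possible sum of $\varphi_i$ over the members of $S$ already forgotten.

Introducing a vertex branches on its membership. Introducing an edge inside $S$ updates the recorded weights. When a member of $S$ is forgotten, his degree is final and his term $\varphi_i$ is added. A join combines states that agree on membership, and adds their weights and values. Each recorded weight takes at most $n^2/\eta+1$ values, so the time is polynomial.

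The team $S$ found for the value $f'(S^*)$ has $f(S)\ge f(S^*)-2\eta$ and $\Pt(S)\le P(S^*)+4\epsilon$, by \eqref{eq:perturb}. Take the core of each computed team in the original graph, and return the best of these and $\emptyset$. By Lemma \ref{lem:core} the error is at most $8\epsilon$.
\end{proof}

\subsection{The Density Bound Is Optimal}

Gap-ETH \cite{Dinur,MR} asserts that, for some constant $\zeta>0$, no $2^{\zeta N}$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates at least a $\zeta$ fraction of the clauses. We prove the following in Appendix \ref{app:density}.

\begin{theorem}\label{thm:density}
There is a constant $\epsilon_0>0$ such that the following hold for the reward $|E(S)|/|E|$ with arbitrary costs.
\begin{enumerate}
\item Additive error $\epsilon_0$ is NP-hard to achieve, even on graphs of bounded degree.
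\item Under Gap-ETH, for every $\theta(n)=o(n^2/\log n)$, no deterministic polynomial time algorithm achieves error $\epsilon_0$ on all graphs with at least $\theta(n)$ edges.
\end{enumerate}
\end{theorem}

\section{Open Problems and Future Directions}

Theorems \ref{thm:alg} and \ref{thm:density} show that the best polynomial time additive error on arbitrary weighted graphs is a constant strictly between $0$ and $1$, unless $\mathrm{P}=\mathrm{NP}$. We do not know its value. We also do not know the leading constants in $1-\Theta(\log r/r)$ and $1-\Theta(\log^2n/n)$.

Theorem \ref{thm:query} suggests a trade-off between queries and accuracy. For $k\ge\log^2n$, can the loss be approximated within a factor $O(n/k)$ using $2^{O(k)}$ queries? Finally, the reduction behind Theorem \ref{thm:density} uses unequal costs, and it would be interesting to prove the same density bound for equal costs.

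\appendix
\section{Missing Proof from Section \ref{sec:ptas}}\label{app:density}

We use a standard consequence of the PCP theorem \cite{ALMSS} and the linear-size reductions of \cite{PY,AK}. There are constants $\Delta,\beta>0$ such that estimating the maximum cut within $\beta M$, in a graph with $M$ edges and maximum degree $\Delta$, is NP-hard and requires time $2^{\Omega(M)}$ under Gap-ETH.

\begin{proof}[Proof of Theorem \ref{thm:density}]
Let $H$ be such a graph, without isolated vertices, and let $g_v$ be the degree of $v$. Let $b\ge2$ be an integer and $K\ge3$ an integer constant, both chosen below.

\emph{Construction.} For each vertex $v$, create a clique $X_v$ of $b$ agents. For each edge $e=uv$, create a clique $Z_e$ of $Kb$ agents and an independent set $Y_e$ of $b$ agents. Join every agent of $Y_e$ to all of $X_u\cup X_v$ and to $b$ agents of $Z_e$. Let $Y$ and $Z$ be the unions of the sets $Y_e$ and $Z_e$. Write $m$ for the number of edges and $m_1$ for the number not inside $Z$. Then
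\begin{equation}\label{eq:sizes}
m_1\le4Mb^2,\qquad K^2Mb^2/4\le m\le K^2Mb^2,\qquad n\le2KMb .
\end{equation}
Put $\gamma=1/(2\Delta)$. Agent $i$ has cost $C_i/m^2$, where $C_i=\gamma b^2$ on $Y$, and on $X_v$ the value $C_i$ is
\[
C_v=\frac{b-1+g_vb}{b}\left(\binom b2+g_vb^2\Bigl(1+\frac\gamma3\Bigr)\right).
\]
For now the agents of $Z$ have cost zero and are paid nothing. Some optimal team then contains $Z$, and in it every agent of $Z$ has marginal at least $1/m$. So raising their costs to $1/(n^2m)$ at the end lowers $\OPT$ by at most $1/n$.

\emph{Linearizing the objective.} Let $\Gamma(S)=\sum_{i\in S\setminus Z}C_i/\deg_S(i)$ and $\Psi(S)=|E(S)|-\Gamma(S)$. For a team with finite payment,
\[
\mu_p(S)=\Bigl(1-\frac{\Gamma(S)}m\Bigr)\frac{|E(S)|}m=\frac{\Psi(S)}m+\frac{\Gamma(S)\,(m-|E(S)|)}{m^2}.
\]
The last term is nonnegative. An optimal team has utility at least $\mu_p(Z)=1-m_1/m$, which forces $\Gamma(S)\le m_1$ and $m-|E(S)|\le m_1$. Hence
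\begin{equation}\label{eq:linear}
0\le\OPT-\frac1m\max_S\Psi(S)\le\Bigl(\frac{m_1}m\Bigr)^2\le\frac{256}{K^4}.
\end{equation}

\emph{Maximizing $\Psi$.} Adding agents of $Z$ cannot lower $\Psi$. Once $Z$ is present, adding an agent of $Y$ with degree $d\ge b$ raises $\Psi$ by at least $d-\gamma b^2/d\ge0$. We may thus assume $Y\cup Z\subseteq S$. With $s_v=|S\cap X_v|$,
\[
\Psi(S)=M\binom{Kb}2+Mb^2+\sum_v\left(\binom{s_v}2+g_vbs_v-\frac{C_vs_v}{s_v-1+g_vb}\right)-\sum_{uv\in E(H)}\frac{\gamma b^3}{b+s_u+s_v}.
\]
This expression is convex in each real variable $s_v\in[0,b]$. Indeed, the binomial term has second derivative $1$, the term containing $C_v$ is convex, and each of the $g_v$ edge terms has second derivative at least $-2\gamma=-1/\Delta$. The maximum is therefore attained at $s_v=bx_v$ with all $x_v\in\{0,1\}$. For such values,
\[
\frac1{1+x_u+x_v}=1-\frac{x_u+x_v}3-\frac{[x_u\ne x_v]}6 .
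\]
After this substitution, the choice of $C_v$ makes the coefficient of each $x_v$ zero. We conclude that
\[
\max_S\Psi(S)=M\binom{Kb}2+(1-\gamma)Mb^2+\frac{\gamma b^2}6\,\mathrm{maxcut}(H).
\]

\emph{Choosing the parameters.} By \eqref{eq:sizes} and \eqref{eq:linear}, the utility of a team with additive error $\epsilon_0$ determines $\mathrm{maxcut}(H)$ to within
\[
12\Delta K^2M\left(\epsilon_0+\frac1n+\frac{256}{K^4}\right).
\]
Choose $K$ large and then $\epsilon_0$ small, independently of $b$, so that this is at most $\beta M$ for all large $M$. Taking $b=2$ proves the first claim.

For the second, suppose that an algorithm with running time $O(n^c)$ exists. Take $b=2^{\lceil\tau M\rceil}$ for a constant $\tau>0$. Then $\log n\ge\tau M$, and \eqref{eq:sizes} gives
\[
m\ge\frac{n^2}{16M}\ge\frac{\tau n^2}{16\log n}\ge\theta(n)
\]
for large $M$. The algorithm thus applies, and we estimate the maximum cut in time $2^{(c+2)\tau M}\poly(M)$. For small enough $\tau$ this contradicts Gap-ETH.
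\end{proof}

\end{document}
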